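# The Minimax Rate for Learning Well-Conditioned Influence-Receptivity Networks with Unknown Topics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the influence-receptivity model of Yu, Gupta and Kolar, each of $n$ events produces a network on $p$ nodes whose mean is a mixture of $K$ nonnegative rank-one matrices, one per topic. When the topic distributions of the events are unknown, the existing guarantee requires nearly orthogonal topics, and its error bound does not vanish as $n$ grows.

We determine the minimax rate for binary networks with independent edges. We assume balanced topics, factors that are well conditioned after degree normalization, and no dominant node or event. Suppose an event has about $d$ edges on average, and let $\mu$ measure how much the topic distributions vary. We give a polynomial-time estimator of the directions of the influence and receptivity vectors with mean squared error of order
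$$\frac{p}{nd}+\frac{K}{\mu nd}+\frac{K}{\mu^2nd^2},$$
provided this quantity is below an inverse polylogarithm and $n\gtrsim K\log(np)$. For $K\ge2$, $K\log K\lesssim p$, $\mu\le 1/8$ and $d\lesssim (p/K)^2$, we prove a lower bound that matches up to a constant factor. In the same range, the minimax rate with known topics is the sum of the first two terms. We also give a sparse model in which joint least squares is inconsistent.

## 1 Introduction

Many network datasets are collections of small networks, each triggered by one event. On a message board, for example, a post creates a few directed edges between users, and its subject determines which edges are likely. Yu, Gupta and Kolar [1] model such data by giving every node an influence score and a receptivity score on each of $K$ topics. They show how to estimate these scores when the topic distribution of every event is recorded.

Often it is not recorded. For that case, [1] estimates the scores and the topic distributions together by least squares. The analysis assumes nearly orthogonal topics. Its error bound also contains the average error in estimating the topics of a single event, which does not shrink as more events arrive. An event with two or three edges says little about its own topics. This leaves open whether the structure can be learned from such events, and how much accuracy is lost without topic labels.

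We answer both questions for binary networks with independent edges. We assume that the topics are balanced, that the degree-normalized factors are well conditioned, and that no node or event dominates. In the parameter range given in Theorems 5 and 6, the minimax squared error for the directions of the score vectors is
$$
\underbrace{\frac{p}{nd}+\frac{K}{\mu nd}}_{\text{rate with known topics}}+\underbrace{\frac{K}{\mu^2nd^2}}_{\text{price of unknown topics}},
$$
and it is attained in polynomial time. Here $d$ is the order of the expected number of edges per event, and $\mu/K$ is a lower bound on the eigenvalues of the second moment matrix of the topic distributions.

We do not assume orthogonality, sparsity, nodes or events with a single topic, or a prior on the topic distributions. For constant $\mu$, the rate has two consequences.

1. Topic labels improve the error by only a constant factor once $d\gtrsim K/p$. This includes data in which almost every nonempty event has a single edge.
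2. When $d$ is constant, $p\,\mathrm{polylog}(p)$ edges suffice even if $K$ is of order $p/\log p$. The model then has far more parameters than the data have edges.

The algorithm never estimates the topics of an event. It estimates the linear span of the topic matrices from pairs of edges that occur in the same event, and then finds the rank-one matrices in this span. The classical method for the last step diagonalizes a random element of the span, whose eigenvalue gaps shrink with $K$. We build the random element from a single edge instead. Every topic is an average of its own edges, and this yields a gap that does not depend on $K$.

**Notation.** The index $i$ runs over events, $j$ and $\ell$ over nodes, and $k$ over topics. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. We set $L=\log(np)$ and $\sin\angle(x,y)=\min_t\|tx-y\|/\|y\|$.

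Unless stated otherwise, the positive constants $c,C$ depend only on the parameter $\kappa$ of Section 4. The relation $x\asymp y$ means $cy\le x\le Cy$, and $O(x)$ denotes a term of norm at most $Cx$.

## 2 Model

The influence matrix $B_1$ and the receptivity matrix $B_2$ are nonnegative $p\times K$ matrices with columns $b_k^1$ and $b_k^2$. Event $i$ has a deterministic topic distribution $m_i$ in the probability simplex. We observe binary matrices $X_1,\dots,X_n$, all of whose entries are independent, with
$$
\mathbb E X_i=B_1\,\mathrm{diag}(m_i)\,B_2^\top=\sum_{k=1}^K m_{ik}\,\theta_k\,a_k^1a_k^{2\top}. \tag{1}
$$
Here $a_k^s=b_k^s/\|b_k^s\|_1$, and $\theta_k=\|b^1_k\|_1\|b_k^2\|_1$ is the expected size of an event devoted to topic $k$.

For $s=1,2$, let $A_s=[a_1^s,\dots,a_K^s]$. Define the *load* of node $j$ and the corresponding diagonal matrix by
$$
\tau_j^s=\frac Kp+\sum_k a^s_{jk},\qquad D_s=\mathrm{diag}(\tau^s_1,\dots,\tau^s_p).
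$$
The load is a regularized degree. By Cauchy–Schwarz, $\|D_s^{-1/2}A_s\|\le1$.

**Related Works.** Model (1) is from [1], and a version for cascades with known topics is studied in [2]. The unknown $m_i$ are incidental parameters in the sense of Neyman and Scott [3].

Stacking the means gives a tensor of rank $K$. Its factors can be found by simultaneous diagonalization [4, 5], which underlies moment estimators for latent variable models [6]. The standard perturbation bounds for this method lose powers of $K$ [6, 7].

We borrow three ideas from later work on tensors. Splitting the nodes to obtain independent views, and starting the decomposition from data points, both appear in [8], which treats one network with Dirichlet memberships. Gaussian contractions are used in [9, 10, 11] to tolerate large spectral errors. Our Lemma 4 treats asymmetric, nonorthogonal factors and recovers every component with error linear in the noise. We need this form to reach the minimax rate.

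For multilayer networks, [12, 13] recover discrete communities and [14] estimates mixed memberships. The model of [15] describes each observation as a mixture of low-rank matrices. Lei, Zhang and Zhu [16] give evidence that efficient algorithms need about $p\sqrt n$ edges when the structure cancels in the sum of the layers. Our rank condition excludes that situation. The sum then reveals the column spaces of $B_1$ and $B_2$, although it need not reveal their columns.

A related problem is to estimate a low-rank probability table itself [17, 18]. In $\ell_1$ distance, this requires order $Kp$ observations for general matrices of rank $K$ [17]. Our smaller sample size concerns a different loss and a well-conditioned class. To our knowledge, the minimax rate for (1) with unknown topics has not been determined before.

## 3 Estimation

Both of our estimators first compress every network to a $K\times K$ matrix. The compression sends each edge to a matrix of bounded norm and keeps the topics well separated.

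**Initialization.** Algorithm 1 starts from a degree-regularized spectral embedding, as in [17, 19]. It uses a constant $r_0$ that depends only on $\kappa$. Throughout the paper, $T=\lceil 20L\rceil$.

> **Algorithm 1: Embedding the nodes**
>
> 1. Assign each event independently and uniformly to one of three groups $I_0,I_1,I_2$.
> 2. Let $\hat\tau_j^1$ be $K/p$ plus $K$ times the fraction of the edges in group $I_0$ that leave $j$. Define $\hat\tau_j^2$ in the same way from incoming edges, and put $\hat D_s=\mathrm{diag}(\hat\tau^s)$.
> 3. Let $U_1,U_2$ hold the leading $K$ left and right singular vectors of
> $$Y=\frac{K}{nd}\,\hat D_1^{-1/2}\Big(\sum_{i\in I_1}X_i\Big)\hat D_2^{-1/2}.$$
> 4. For $s=1,2$, let $V_s$ minimize $\|V-U_s\|$ subject to $\|V^\top e_j\|\le r_0(\hat\tau_j^s)^{1/2}$ for all $j$.
> 5. Draw a uniformly random set $J$ of nodes. Let $V_J$ be $V_1$ with the rows outside $J$ set to zero, and let $V_{J^c}=V_1-V_J$. Repeat, at most $T$ times, until $V_J^\top V_J\succeq I/8$ and $V_{J^c}^\top V_{J^c}\succeq I/8$.

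Step 4 is a semidefinite program. From the output we define
$$
\Psi(X)=V_J^\top\hat D_1^{-1/2}X\hat D_2^{-1/2}V_2,\qquad \psi_{j\ell}=\Psi(e_je_\ell^\top),\qquad \hat\Sigma=V_J^\top YV_2 .
$$
The map $\Psi'$ is defined like $\Psi$, with $V_{J^c}$ in place of $V_J$. Step 4 guarantees $\|\psi_{j\ell}\|_F\le r_0^2$. A pair of vectors $\hat\alpha,\hat\beta\in\mathbb R^K$ is *lifted* back to the nodes by
$$
\hat b^1=\hat D_1^{1/2}U_1(V_J^\top U_1)^{-1}\hat\alpha,\qquad 
\hat b^2=\hat D_2^{1/2}U_2(V_2^\top U_2)^{-1}\hat\beta. \tag{2}
$$

**Algorithm with known topics.** Regress $\Psi(X_i)$ on $m_i$ over $i\in I_2$ by ordinary least squares. For each topic, lift the leading pair of singular vectors of its coefficient matrix.

Scalar factors such as $K/(nd)$ are included for the analysis and do not affect the estimated directions. Both estimators therefore need $K$ and $\kappa$, but neither $d$ nor $\mu$. If a step cannot be carried out, the output is arbitrary.

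## 4 Theoretical result

Fix $\kappa\ge2$. We use three conditions. All proofs are in Appendix A.

**Topic Condition (TC).** The matrix $H=\frac1n\sum_i m_im_i^\top$ satisfies
$$H\succeq\frac{\mu}{K}I,\qquad m_i^\top H^{-1}m_i\le\kappa K\quad\text{for all } i.$$

The first part is the topic condition of [1], rescaled so that $0<\mu\le1$. The second part says that no event has more than $\kappa$ times the average leverage. It holds automatically when $\mu\ge1/\kappa$.

**Balance Condition (BC).** For every $k$,
$$\frac d\kappa\le\theta_k\le d,\qquad \frac1{\kappa K}\le\frac1n\sum_i m_{ik}\le\frac\kappa K.$$

The value of $d$ may be far below one.

**Rank Condition (RC).** For $s=1,2$, we have $\sigma_K(D_s^{-1/2}A_s)\ge1/\kappa$. In addition, $\max_j\tau_j^1\le c_0/\log(2K)$, where $c_0$ is a sufficiently small constant depending only on $\kappa$.

The second requirement prevents one sender from carrying a large share of a topic. It allows very unequal degrees, and it allows $K$ of order $p/\log p$. The topics need not be nearly orthogonal. For example, Appendix A.7 uses a model with pairs of topics that have identical supports and cosine $3/5$.

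**Distance.** We estimate the direction of each column, that is, the relative scores of the nodes on each topic. We do not estimate the scales $\theta_k$. The error of a pair $(\hat b^1,\hat b^2)$ on topic $k$ is given by
$$
\mathrm{err}_k^2(\hat b^1,\hat b^2)=\frac12\sum_{s=1}^2\sin^2\angle\big(D_s^{-1/2}\hat b^s,\,D_s^{-1/2}b_k^s\big).
$$
The overall loss is
$$
\mathrm{dist}^2(\hat B,B)=\min_\pi\frac1K\sum_k\mathrm{err}_k^2\big(\hat b^1_{\pi(k)},\hat b^2_{\pi(k)}\big),
$$
where $\pi$ ranges over permutations. Changing the loads by bounded factors changes these quantities by bounded factors. In particular, if all loads are of order $K/p$, the weights can be dropped.

**Statistical error.** Define
$$
R_0=\frac p{nd}+\frac K{\mu nd},\qquad R=R_0+\frac K{\mu^2nd^2}.
$$

To describe the compressed model, put
$$S_s=\hat D_s^{-1/2}A_s,\qquad \alpha=V_J^\top S_1,\qquad\alpha'=V_{J^c}^\top S_1,\qquad\beta=V_2^\top S_2.$$
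Let $\alpha_k,\alpha'_k,\beta_k$ denote the columns of the last three matrices. Topic $k$ is compressed to $F_k=\Psi(a_k^1a_k^{2\top})=\alpha_k\beta_k^\top$.

**Lemma 1.** *Suppose (TC), (BC) and (RC) hold, $n\ge CKL$ and $nd\ge CpL^2$. Let $\delta_1=\sqrt{pL/(nd)}$. There is an event $\mathcal A$, determined by Algorithm 1, that has probability at least $1-C/(np)$ and on which the following hold.*

*(a) We have $\hat\tau_j^s\asymp\tau_j^s$ for all $j$ and $s$, $\|V_s\|\le2$, and $\sum_{i\in I_2}m_im_i^\top\succeq nH/6$.*

*(b) There is a diagonal matrix $W$ with $\|\hat\Sigma-\alpha W\beta^\top\|\le C\delta_1$. The singular values of $\alpha,\alpha',\beta$ and $W$ lie in $[c,C]$.*

*(c) For every $k$, the lift of any pair $(\hat\alpha,\hat\beta)$ satisfies*
$$\mathrm{err}_k\le C\big(\sin\angle(\hat\alpha,\alpha_k)+\sin\angle(\hat\beta,\beta_k)+\rho_k\big),$$
*where $\rho_k\le C\delta_1$ and $\mathbb E[\rho_k^2\mathbf 1_{\mathcal A}]\le Cp/(nd)$.*

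**Theorem 2.** *Suppose (TC), (BC) and (RC) hold, $n\ge CKL$ and $nd\ge CpL^2$. Then the estimator with known topics satisfies $\mathbb E\,\mathrm{dist}^2(\hat B,B)\le CR_0$.*

## 5 Learning the network when topic distributions are unknown

Without the $m_i$ we cannot run the regression. We replace it by two steps.

**Estimating the span.** The matrices $\Psi(X_i)$ and $\Psi'(X_i)$ depend on disjoint sets of senders, so they are independent. Treating them as vectors in $\mathbb R^{K^2}$, form
$$
G=\frac K{nd^2}\sum_{i\in I_2}\mathrm{vec}\,\Psi(X_i)\;\mathrm{vec}\,\Psi'(X_i)^\top .
$$
Let $\hat\Pi$ be the orthogonal projector onto the leading $K$ left singular vectors of $G$. Let $\Pi$ be the orthogonal projector onto the span of $F_1,\dots,F_K$. Both act on $K\times K$ matrices.

**Lemma 3.** *Suppose (TC), (BC) and (RC) hold, $n\ge CKL$ and $R\le cL^{-5}$. Put $\delta=\sqrt{RL}$, and condition on any outcome of Algorithm 1 in $\mathcal A$. Then, with probability at least $1-C/(np)$,*
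$$\|\hat\Pi-\Pi\|\le C\delta,\qquad\|(I-\hat\Pi)F_k\|_F\le\rho_k'+C\delta^2\quad\text{for all }k,$$
*where the random variables $\rho'_k$ satisfy $\mathbb E(\rho_k')^2\le CR$.*

**Separating the topics.** The next algorithm finds the rank-one matrices in the estimated span. It takes a list of matrices called *seeds*. In our application the seeds are the $p^2$ matrices $\psi_{j\ell}$.

> **Algorithm 2: Diagonalization from single edges**
>
> 1. For each seed $\psi$, set $\hat x=\hat\Pi\psi$ and repeat the following $T$ times.
>    - Draw a $K\times K$ matrix $\Gamma$ of independent standard Gaussians, and set $Z=\hat\Pi(\hat x\Gamma\hat x)$.
>    - For each simple real eigenvalue of $Z\hat\Sigma^{-1}$, let $u$ be a unit right eigenvector and $y$ a left eigenvector. Record the candidate $uv^\top$, where $v=\hat\Sigma^\top y/\|\hat\Sigma^\top y\|$.
> 2. Scan the candidates in increasing order of the residual $\|(I-\hat\Pi)(uv^\top)\|_F$. Keep a candidate unless it lies, up to sign, within Frobenius distance $\eta_0$ of one already kept. Stop after keeping $K$ candidates.
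> 3. For each kept candidate, let $Z_1=\hat\Pi(uv^\top)$. Return $\hat\alpha=Z_1\hat\Sigma^{-1}u$ and $\hat\beta=Z_1^\top\hat\Sigma^{-\top}v$.

The guarantee for this algorithm does not involve the network model, and its constants do not depend on $K$.

**Lemma 4.** *Let $\alpha,\beta$ and a diagonal matrix $W$ be $K\times K$ matrices with singular values in $[1/\gamma,\gamma]$. Let $\Pi$ be the orthogonal projector onto the span of the matrices $F_k=\alpha_k\beta_k^\top$. Suppose the seeds have Frobenius norm at most $\gamma$ and their convex hull contains every $F_k$. Suppose also that*
$$\|\hat\Pi-\Pi\|\le\delta,\qquad\|\hat\Sigma-\alpha W\beta^\top\|\le\delta,\qquad\delta\le c(\gamma).$$
*Run Algorithm 2 with $\eta_0=\gamma^{-4}/2$. With probability at least $1-K2^{-T}$, its outputs can be ordered so that, for every $k$,*
$$\sin\angle(\hat\alpha_k,\alpha_k)+\sin\angle(\hat\beta_k,\beta_k)\le C(\gamma)\big(\|(I-\hat\Pi)F_k\|_F+\delta^2\big).$$

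In our model the convex hull assumption follows from nonnegativity, since
$$F_k=\sum_{j,\ell}a_{jk}^1a_{\ell k}^2\,\psi_{j\ell}. \tag{3}$$
Our estimator runs Algorithm 1, computes $\hat\Pi$, runs Algorithm 2, and lifts the outputs by (2). We can now state the main theorem.

**Theorem 5.** *Suppose (TC), (BC) and (RC) hold, $n\ge CKL$ and $R\le cL^{-5}$. The estimator uses no topic information, runs in time polynomial in $n$ and $p$, and satisfies*
$$
\mathbb E\,\mathrm{dist}^2(\hat B,B)\le C\left(\frac p{nd}+\frac K{\mu nd}+\frac K{\mu^2nd^2}\right).
$$
*Moreover, with probability at least $1-C/(np)$, its outputs can be ordered so that $\mathrm{err}_k^2\le CRL$ for every topic $k$.*

**Remark (sparse factors).** Suppose all loads are at most $\kappa K/p$ and every column has at most $s^*\le\kappa p/K$ nonzero entries. Keep the $s^*$ largest absolute values in each estimated column, and normalize them to sum to one. Thresholding at most doubles the Euclidean error and leaves an error vector with at most $2s^*$ nonzero entries. Since $\|a_k^s\|^2\le\kappa K/p$, the resulting estimate of $a_k^s$ has $\ell_1$ error at most $C\,\mathrm{err}_k$. In this case Theorem 5 also holds in squared total variation.

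**Remark (running time).** We treat matrix decompositions and the semidefinite programs as exact. Since $R\ge c/(np)$, numerical errors of inverse polynomial size can be absorbed in the bounds.

## 6 Lower bounds

Let $\mathcal P$ be the set of models satisfying (TC), (BC) and (RC) for given $n,p,K,d,\mu,\kappa$. Each of the three terms in $R$ is necessary.

**Theorem 6.** *Let $\kappa$ exceed a suitable absolute constant. Suppose that*
$$K\ge2,\qquad K\log(2K)\le cp,\qquad n\ge CK\log(2K),\qquad\mu\le1/8,\qquad d\le c(p/K)^2.$$
*Then every estimator based on $X_1,\dots,X_n$ satisfies*
$$\sup_{\mathcal P}\mathbb E\,\mathrm{dist}^2(\hat B,B)\ge c\min(1,R).$$
*If the estimator is also given $m_1,\dots,m_n$, the same bound holds with $R_0$ in place of $R$.*

Combining Theorems 2, 5 and 6 gives the price of unknown topics.

**Corollary 7.** *Under the assumptions of Theorems 5 and 6, the minimax risk is of order $R_0$ with known topics and of order $R$ with unknown topics. The two risks have the same order exactly when*
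$$d\gtrsim\frac{K}{\mu^2p+\mu K}.$$

Finally, a better optimizer for the objective of [1] would not give such a guarantee. Let $K=2$, let $p$ be even, and let $h\in\{\pm1\}^p$ sum to zero. Take the two topics $a^1_\pm=a^2_\pm=(\mathbf 1\pm h/2)/p$ with $\theta_\pm=d$, and let the events alternate between them. For large $p$ this model satisfies our conditions with $\kappa=3$ and $\mu=1$. Our estimator is therefore consistent as $n\to\infty$.

**Proposition 8.** *There are absolute constants $c,d_0>0$ with the following property. In the model above, fix $p$ and $0<d\le d_0$. Almost surely, for all large $n$, every global minimizer of*
$$\sum_i\|X_i-B_1\,\mathrm{diag}(m_i)B_2^\top\|_F^2$$
*over nonnegative $B_1,B_2$ and topic distributions $m_i$ has $\mathrm{dist}^2\ge c$.*

## 7 Conclusion

For balanced, well-conditioned influence-receptivity models with independent edges, we have found the minimax rate with and without topic labels, in the range of Corollary 7. Both rates are attained in polynomial time. Missing labels add one term, which is governed by the number of pairs of edges that share an event.

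Three questions remain open. We have not optimized the dependence on $\kappa$, which matters when topics have very different sizes. Theorem 5 does not cover the range $cL^{-5}<R<1$. Our dependence on $\mu$ is sharp in the worst case, and particular distributions of the $m_i$ may allow a smaller error.

## References

[1] M. Yu, V. Gupta and M. Kolar. Learning influence-receptivity network structure with guarantee. arXiv:1806.05730, 2018.

[2] M. Yu, V. Gupta and M. Kolar. Estimation of a low-rank topic-based model for information cascades. *JMLR*, 2020.

[3] J. Neyman and E. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 1948.

[4] R. Harshman. Foundations of the PARAFAC procedure. *UCLA Working Papers in Phonetics*, 1970.

[5] S. Leurgans, R. Ross and R. Abel. A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.*, 1993.

[6] A. Anandkumar, D. Hsu and S. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

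[7] A. Bhaskara, M. Charikar, A. Moitra and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

[8] A. Anandkumar, R. Ge, D. Hsu and S. Kakade. A tensor approach to learning mixed membership community models. *JMLR*, 2014.

[9] T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

[10] T. Schramm and D. Steurer. Fast and robust tensor decomposition with applications to dictionary learning. *COLT*, 2017.

[11] S. Hopkins, T. Schramm and J. Shi. A robust spectral algorithm for overcomplete tensor decomposition. *COLT*, 2019.

[12] B.-Y. Jing, T. Li, Z. Lyu and D. Xia. Community detection on mixture multilayer networks via regularized tensor decomposition. *Ann. Statist.*, 2021.

[13] J. Lei and K. Lin. Bias-adjusted spectral clustering in multi-layer stochastic block models. *JASA*, 2023.

[14] T. Park and J. Arroyo. Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545, 2026.

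[15] D. Snider, Z. Lyu, J. Kang and Y. Gu. Mixed membership model of low-rank matrices with multimodal extension. arXiv:2608.18953, 2026.

[16] J. Lei, A. Zhang and Z. Zhu. Computational and statistical thresholds in multi-layer stochastic block models. *Ann. Statist.*, 2024.

[17] A. Jain and A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064, 2020.

[18] R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang. Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858, 2026.

[19] T. Qin and K. Rohe. Regularized spectral clustering under the degree-corrected stochastic blockmodel. *NeurIPS*, 2013.

[20] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[21] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Technical proofs

### A.1 Standard tools

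We use two inequalities from [20].

*Matrix Bernstein.* Let $M_t$ be independent mean-zero $d_1\times d_2$ matrices of norm at most $b$. Let $v$ bound both $\|\sum\mathbb EM_tM_t^\top\|$ and $\|\sum\mathbb EM_t^\top M_t\|$. Then
$$\Pr\Big(\Big\|\sum_t M_t\Big\|\ge x\Big)\le(d_1+d_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).$$
For $d_1,d_2\le p^2$, the sum therefore has norm at most $C(\sqrt{vL}+bL)$, except with probability $(np)^{-10}$.

*Matrix Chernoff.* Let $M_t$ be independent positive semidefinite $K\times K$ matrices of norm at most $b$, with $\sum\mathbb EM_t\succeq aI$. Then $\sum M_t\succeq aI/2$, except with probability $Ke^{-a/(8b)}$.

We also need a perturbation bound. Let $M=M_0+N$, where $M_0$ has rank $K$ and $\sigma_K(M_0)\ge\sigma$. Let $P$ project onto the column space of $M_0$, and let $\hat P$ project onto the leading $K$ left singular vectors of $M$. For every $g$ in the row space of $M_0$,
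$$
\|\hat P-P\|\le\frac{2\|N\|}\sigma,\qquad
\|(I-\hat P)M_0g\|\le\|Ng\|+\frac{2\|N\|^2\|g\|}\sigma. \tag{4}
$$

To see this, note that $\|(I-\hat P)M\|=\sigma_{K+1}(M)\le\|N\|$. Hence $\|(I-\hat P)P\|\le2\|N\|/\sigma$. This is the first bound, because the two projectors have equal rank. For the second, let $\hat P_r$ project onto the leading $K$ right singular vectors of $M$, and write
$$(I-\hat P)M_0g=(I-\hat P)M(I-\hat P_r)g-(I-\hat P)Ng.$$
The first bound, applied to $M^\top$, gives $\|(I-\hat P_r)g\|\le2\|N\|\|g\|/\sigma$.

### A.2 Proof of Lemma 1

**The split and the loads.** Since $n\ge CKL$, the scalar Chernoff bound shows that each group receives at least one sixth of $\sum_im_{ik}$, for every $k$. The vectors $(nH)^{-1/2}m_i$ have squared norm at most $\kappa K/n$, so matrix Chernoff gives $\sum_{I_2}m_im_i^\top\succeq nH/6$. These statements, and the later high-probability statements in this proof, fail with total probability at most $C/(np)$.

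Condition on such a split. By (BC), the out-degree of $j$ in $I_0$ has mean of order $(nd/K)\sum_ka^1_{jk}$. By Bernstein's inequality, it differs from its mean by at most half the mean plus $CL$. The same holds for in-degrees and for the total number of edges, whose mean is of order $nd$. Since $nd/p\ge CL^2$, we obtain $\hat\tau_j^s\asymp\tau_j^s$.

Condition also on the networks in $I_0$. By (RC), the singular values of $S_s$ lie in $[c,C]$. Nonnegativity gives
$$\|S_s^\top e_j\|\le(\hat\tau_j^s)^{-1/2}\sum_ka_{jk}^s\le C(\hat\tau_j^s)^{1/2}.$$
Hence the projector $P_s$ onto the column space of $S_s$ satisfies $\|P_se_j\|\le r_0(\hat\tau_j^s)^{1/2}$, for a constant $r_0$ depending only on $\kappa$. This is the constant used in Algorithm 1. We also have
$$
\sum_{i}\sum_\ell\mathbb E(X_i)_{j\ell}\le C\frac{nd}K\hat\tau_j^1, \tag{5}
$$
and likewise for in-degrees.

**The singular vectors.** We have $\mathbb EY=S_1WS_2^\top$, where $W$ is diagonal with entries
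$$w_k=\frac{K\theta_k}{nd}\sum_{i\in I_1}m_{ik}\asymp1.$$
The noise $N=Y-\mathbb EY$ is a sum of independent matrices with one nonzero entry each. Since $\hat\tau_j^s\ge K/p$, each has norm at most $p/(nd)$. By (5), the diagonal matrices $\mathbb ENN^\top$ and $\mathbb EN^\top N$ have entries at most
$$\frac{K^2}{n^2d^2}\cdot C\frac{nd}K\cdot\frac pK=C\frac p{nd}.$$
Matrix Bernstein gives $\|N\|\le C\delta_1$, and (4) gives $\|U_sU_s^\top-P_s\|\le C\delta_1$.

The matrix $P_sU_s$ is feasible in Step 4, so $\|V_s-U_s\|\le C\delta_1$. In particular $\|V_s\|\le2$ and $V_s^\top V_s\succeq I/2$. This proves (a).

**The two sets of senders.** By (RC), the rows of $V_1$ have squared norm at most $Cc_0/\log(2K)$. For small $c_0$, matrix Chernoff shows that each draw in Step 5 succeeds with probability at least $1/2$. After a successful draw,
$$V_J^\top U_1=V_J^\top V_J+O(\delta_1),\qquad \alpha=(V_J^\top U_1)(U_1^\top S_1)+O(\delta_1).$$
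So $V_J^\top U_1$ and $\alpha$ have singular values in $[c,C]$. The same argument applies to $\alpha'$, $V_2^\top U_2$ and $\beta$. Finally, $\hat\Sigma-\alpha W\beta^\top=V_J^\top NV_2$. This proves (b).

**The lift.** Put $\rho_k=\sum_s\|(I-U_sU_s^\top)S_se_k\|$, which is at most $C\delta_1$. The map $U_1(V_J^\top U_1)^{-1}V_J^\top$ has bounded norm and fixes the column space of $U_1$. Therefore
$$U_1(V_J^\top U_1)^{-1}\alpha_k=S_1e_k+O(\rho_k).$$
The same holds for $\beta_k$, and the inequality in (c) follows.

To bound the mean of $\rho_k^2$, apply (4) with $g=S_2(S_2^\top S_2)^{-1}W^{-1}e_k$. This gives
$$\|(I-U_1U_1^\top)S_1e_k\|\le\|Ng\|+C\delta_1^2.$$
The vector $g$ is bounded and does not depend on $N$, so $\mathbb E\|Ng\|^2\le Cp/(nd)$. Also $\delta_1^4\le p/(nd)$. The term with $s=2$ is symmetric. ∎

### A.3 Proof of Theorem 2

Condition on an outcome of Algorithm 1 in $\mathcal A$. The networks in $I_2$ have not been used so far.

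Let $F$ and $F'$ be the $K^2\times K$ matrices with columns $\mathrm{vec}(\alpha_k\beta_k^\top)$ and $\mathrm{vec}(\alpha'_k\beta_k^\top)$. Since $Fz=\mathrm{vec}(\alpha\,\mathrm{diag}(z)\beta^\top)$, the singular values of $F$ lie in $[c,C]$, and so do those of $F'$. Put $\lambda_{ik}=m_{ik}\theta_k/d$ and write
$$
d^{-1}\mathrm{vec}\,\Psi(X_i)=F\lambda_i+\xi_i,\qquad d^{-1}\mathrm{vec}\,\Psi'(X_i)=F'\lambda_i+\xi_i' .
$$
All the vectors $\xi_i,\xi_i'$ are independent and have mean zero. In this subsection and the next, sums over $i$ run over $I_2$.

We claim that
$$
\mathbb E\|\xi_i\|^2\le\frac Cd,\qquad\sum_i\mathbb E\xi_i\xi_i^\top\preceq\frac{Cn}{Kd}I, \tag{6}
$$
and likewise for $\xi_i'$. The first bound holds because $\|\psi_{j\ell}\|_F\le r_0^2$ and an event has at most $d$ edges in expectation. For the second, any $K\times K$ matrix $Z$ satisfies
$$\langle Z,\psi_{j\ell}\rangle^2\le r_0^2\,\|Z^\top V_J^\top e_j\|^2/\hat\tau_j^1.$$
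By (5),
$$
\sum_i\mathrm{Var}\langle Z,\Psi(X_i)\rangle\le C\frac{nd}K\sum_j\|Z^\top V_J^\top e_j\|^2\le C\frac{nd}K\|Z\|_F^2 .
$$
Dividing by $d^2$ proves the claim.

Define
$$
\Lambda=\frac Kn\sum_i\lambda_i\lambda_i^\top,\qquad\Xi=\frac Kn\sum_i\xi_i\lambda_i^\top\Lambda^{-1}.
$$
By Lemma 1(a), (TC) and (BC),
$$\Lambda\succeq c\mu I,\qquad\lambda_i^\top\Lambda^{-1}\lambda_i\le6\kappa. \tag{7}$$
The regression coefficient of topic $k$ is $\theta_k(F+\Xi)e_k$. By (6),
$$
\mathbb E\|\Xi e_k\|^2\le\frac{CK^2}{n^2d}\sum_i(\lambda_i^\top\Lambda^{-1}e_k)^2=\frac{CK}{nd}(\Lambda^{-1})_{kk}\le\frac{CK}{\mu nd}. \tag{8}
$$

Viewed as a matrix, $(F+\Xi)e_k$ has a best rank-one approximation within $2\|\Xi e_k\|$ of $F_k$. So the sines of the angles between its singular vectors and $\alpha_k,\beta_k$ are at most $C\|\Xi e_k\|$. By Lemma 1(c), the event $\mathcal A$ contributes at most $CR_0$ to the risk.

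The loss is at most one, so the complement of $\mathcal A$ contributes at most $C/(np)$. An event has at least $d/\kappa$ expected edges, so $d\le\kappa p^2$. Hence $1/(np)\le\kappa R_0$. ∎

### A.4 Proof of Lemma 3

Define $\Xi'$ like $\Xi$, with $\xi_i'$ in place of $\xi_i$, and put $Q=\frac Kn\sum_i\xi_i\xi_i'^\top$. Expanding $G$ gives
$$
G=G_0+\big(Q-\Xi\Lambda\Xi'^\top\big),\qquad G_0=(F+\Xi)\Lambda(F'+\Xi')^\top . \tag{9}
$$
The matrix $G_0$ is built from the regression estimates that we would have used with known topics. We treat it as the signal.

**Linear terms.** Let $\nu_i=\Lambda^{-1/2}\lambda_i$. Then $\|\nu_i\|\le C$ by (7), and $\frac Kn\sum_i\nu_i\nu_i^\top=I$. The matrix
$$\Xi\Lambda^{1/2}=\frac Kn\sum_i\xi_i\nu_i^\top$$
is a sum of independent terms indexed by $(i,j,\ell)$, each of norm at most $CK/(nd)$. The two bounds in (6) show that both variance parameters are at most $CK/(nd)$. By matrix Bernstein,
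$$\|\Xi\Lambda^{1/2}\|\le C\sqrt{KL/(nd)}\le C\sqrt\mu\,\delta.$$
The same holds for $\Xi'$. Therefore
$$\|\Xi\|+\|\Xi'\|\le C\delta,\qquad\|\Xi\Lambda\Xi'^\top\|\le C\mu\delta^2. \tag{10}$$

**Quadratic term.** By independence and (6),
$$\mathbb EQQ^\top\preceq\frac{CK}{nd^2}I,\qquad \mathbb EQ^\top Q\preceq\frac{CK}{nd^2}I. \tag{11}$$
Let $b=C(\sqrt{L/d}+L/d)$. By matrix Bernstein, each of the vectors $\xi_i,\xi_i'$ has norm at most $b$, except with probability $(np)^{-10}$.

Replace each vector by zero when its norm exceeds $b$. This changes $Q$ with probability at most $2n(np)^{-10}$, and it does not increase the second moments of any summand. By Cauchy–Schwarz, each truncated vector has mean of norm at most $Cd^{-1/2}(np)^{-5}$. So the truncated $Q$ has mean of norm at most $CK/(nd)$.

Applying matrix Bernstein to the centered summands gives
$$
\|Q\|\le C\sqrt{\frac{KL}{nd^2}}+CL^3\Big(\frac K{nd}+\frac K{nd^2}\Big)\le C\mu(\delta+RL^3)\le C\mu\delta. \tag{12}
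$$
The last step uses $R\le L^{-5}$.

**The projector.** By (10), $G_0$ has rank $K$ and $\sigma_K(G_0)\ge c\mu$. The projector onto its column space is within $C\delta$ of $\Pi$. Equations (4), (9), (10) and (12) now give $\|\hat\Pi-\Pi\|\le C\delta$.

For the second claim, let $g_k=F'(F'^\top F')^{-1}\Lambda^{-1}e_k$. Define $\hat g_k$ in the same way, with $F'+\Xi'$ in place of $F'$. Then
$$\|g_k\|\le C/\mu,\qquad\|\hat g_k-g_k\|\le C\delta/\mu.$$
The vector $\hat g_k$ lies in the row space of $G_0$, and $G_0\hat g_k=(F+\Xi)e_k$. The second bound in (4) gives
$$\|(I-\hat\Pi)F_k\|_F\le\|\Xi e_k\|+\|Qg_k\|+C\delta^2 .$$
Set $\rho'_k=\|\Xi e_k\|+\|Qg_k\|$. The vector $g_k$ is fixed under our conditioning, so (8) and (11) give $\mathbb E(\rho'_k)^2\le CR$. ∎

### A.5 Proof of Lemma 4

In this proof, constants depend only on $\gamma$. Write $\Sigma=\alpha W\beta^\top$ and $F(z)=\alpha\,\mathrm{diag}(z)\beta^\top$. Then
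$$\gamma^{-2}\|z\|\le\|F(z)\|_F\le\gamma^2\|z\|,\qquad\hat\Sigma^{-1}=\Sigma^{-1}+O(\delta).$$
Let $\bar F_k=F_k/\|F_k\|_F$.

**Step 1: every topic has a useful seed.** Fix $k$. The $k$-th coordinate of $F^{-1}(\Pi\psi)$ is a linear function of $\psi$, and it equals one at $F_k$. Since $F_k$ is a convex combination of seeds, some seed satisfies
$$x:=\Pi\psi=F(t)\quad\text{with}\quad t_k\ge1.$$
For this seed, $\|x\|_F\le\gamma$ and $\|\hat x-x\|_F\le\gamma\delta$.

**Step 2: the seed produces an isolated eigenvalue.** Consider one draw of $\Gamma$ for this seed. Write $\Pi(x\Gamma x)=F(z)$ and $\omega=W^{-1}z$. For fixed matrices $M_1,M_2$,
$$\mathbb E\|M_1\Gamma M_2\|_F^2=\|M_1\|_F^2\|M_2\|_F^2.$$
We also have
$$\|Z-F(z)\|_F\le\|(\hat x-x)\Gamma\hat x\|_F+\|x\Gamma(\hat x-x)\|_F+\delta\|x\Gamma x\|_F.$$
It follows that
$$\mathbb E\|\omega\|^2\le C,\qquad\mathbb E\|Z-F(z)\|_F\le C\delta. \tag{13}$$

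Let $\Gamma_0=\beta^{-\top}e_ke_k^\top\alpha^{-1}$. Then $x\Gamma_0x=t_k^2F_k$ and $\|\Gamma_0\|_F\le\gamma^2$. Condition on the component of $\Gamma$ orthogonal to $\Gamma_0$. All the $\omega_l$ with $l\ne k$ are then fixed, while $\omega_k$ is Gaussian with standard deviation at least $c$.

Let $0<\eta<1$. At most $\eta^{-2/3}\sum_{l\ne k}\omega_l^2$ of the fixed values lie outside $[-\eta^{1/3},\eta^{1/3}]$. Hence the set of points within $\eta$ of a fixed value has length at most
$$\eta^{1/3}\Big(4+2\sum_{l\ne k}\omega_l^2\Big).$$
By (13),
$$\Pr\Big(\min_{l\ne k}|\omega_k-\omega_l|<\eta\Big)\le C\eta^{1/3}.$$
Fix a small constant $\eta$ and apply Markov's inequality to (13). With probability at least $1/2$,
$$\min_{l\ne k}|\omega_k-\omega_l|\ge\eta,\qquad\|\omega\|\le C,\qquad\|Z-F(z)\|_F\le C\delta. \tag{14}$$
So, with probability at least $1-K2^{-T}$, every topic has a draw satisfying (14). We assume this from now on.

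**Step 3: every topic has a nearby candidate.** Under (14),
$$\alpha^{-1}(Z\hat\Sigma^{-1})\alpha=\mathrm{diag}(\omega)+\Delta,\qquad\|\Delta\|\le C\delta<\eta/4.$$
For $0\le r\le1$, every eigenvalue of $\mathrm{diag}(\omega)+r\Delta$ lies within $\|\Delta\|$ of some $\omega_l$. By continuity in $r$, exactly one eigenvalue $\hat\omega$ of $\mathrm{diag}(\omega)+\Delta$, counted with multiplicity, lies within $\eta/2$ of $\omega_k$. It is real because the matrix is real.

A unit left or right eigenvector $w$ for $\hat\omega$ satisfies $\|(\mathrm{diag}(\omega)-\hat\omega I)w\|\le\|\Delta\|$. Its coordinates other than $k$ therefore have norm at most $2\|\Delta\|/\eta$.

Changing basis back, $u$ is within angle $C\delta$ of the line through $\alpha_k$, and $y$ is within angle $C\delta$ of the line through $\alpha^{-\top}e_k$. Since $\Sigma^\top\alpha^{-\top}e_k=W_{kk}\beta_k$, the candidate $uv^\top$ lies within $C_1\delta$ of $\pm\bar F_k$. Its residual is at most $(C_1+1)\delta$.

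**Step 4: the scan keeps one candidate per topic.** Take any candidate with residual at most $(C_1+1)\delta$. It lies within $C\delta$ of some $F(z)$. Multiplying by $\alpha^{-1}$ on the left and $\beta^{-\top}$ on the right shows that $\mathrm{diag}(z)$ is within Frobenius distance $C\delta$ of a rank-one matrix.

By the Eckart–Young theorem, $z$ is within $C\delta$ of a vector with one nonzero entry. So the candidate lies within $C\delta$ of $\pm\bar F_l$ for some $l$.

Distinct matrices $\bar F_l$ are at least $\sqrt2\gamma^{-4}$ apart, even up to sign. For small $\delta$, the scan therefore keeps exactly one such candidate for each topic. By Step 3, it does so before reaching any larger residual.

**Step 5: refinement.** Write the candidate kept for topic $k$ as $uv^\top=t_1F_k+\Delta_1$, with $|t_1|\asymp1$ and $\|\Delta_1\|_F\le C\delta$. Write $\Pi\Delta_1=F(z)$, so that $\|z\|\le C\delta$. Then
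$$Z_1=F(t_1e_k+z)-t_1(I-\hat\Pi)F_k+(\hat\Pi-\Pi)\Delta_1. \tag{15}$$

Multiplying the candidate by $v$ shows that $u=t_2\alpha_k+O(\delta)$, with $|t_2|\asymp1$. The vector $f=\hat\Sigma^{-1}u$ is therefore bounded and satisfies
$$\beta^\top f=(t_2/W_{kk})\,e_k+O(\delta).$$

Consider the vector $\mathrm{diag}(t_1e_k+z)\beta^\top f$. Its $k$-th coordinate has absolute value of order one. Its remaining coordinates form the entrywise product of two vectors of norm $O(\delta)$, so they have norm $O(\delta^2)$. By (15),
$$\hat\alpha_k=Z_1f=t_3\alpha_k+O\big(\|(I-\hat\Pi)F_k\|_F+\delta^2\big),\qquad|t_3|\asymp1 .$$
Transposing the argument gives the bound for $\hat\beta_k$. ∎

### A.6 Proof of Theorem 5

The assumption $R\le cL^{-5}$ implies $nd\ge CpL^2$, and we have $\delta_1\le\delta$. Lemmas 1 and 3, together with (3), verify the hypotheses of Lemma 4 with $\gamma=C$ and error $C\delta$.

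With probability at least $1-C/(np)$, Lemma 4 and Lemma 1(c) then give, for every $k$,
$$\mathrm{err}_k\le C\big(\rho_k+\|(I-\hat\Pi)F_k\|_F+\delta^2\big)\le C(\rho_k+\rho_k'+\delta^2).$$
The middle expression is at most $C\delta$. This proves the bound for all topics simultaneously.

For the risk, square the right side and take expectations over this event. We use the moment bounds of Lemmas 1 and 3, and $\delta^4=R^2L^2\le R$. The failure event contributes at most $C/(np)\le CR$, as in Appendix A.3.

The estimator solves two semidefinite programs and performs $O(p^2T)$ matrix decompositions in dimension at most $p^2$. Its running time is therefore polynomial. ∎

### A.7 Proof of Theorem 6

We use Assouad's method [21], with a prior on the topic distributions.

**The design.** Form $\lceil K/2\rceil$ disjoint blocks of $q$ nodes each, where $q$ is even and $p/(2K)\le q\le2p/K$. Distribute the events evenly among the blocks. Each block receives between $n/(2K)$ and $4n/K$ events. Set $\theta_k=d$ for all $k$.

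If $K$ is odd, the last block carries a single topic, which is uniform on that block. Every other block is *paired*. It carries two topics, labeled $+$ and $-$, and a vector $h\in\{\pm1\}^q$ that sums to zero. An event in a paired block has topic weights
$$m_{i,\pm}=(1\pm r\epsilon_i)/2,\qquad r=\sqrt{8\mu}\le1,$$
where the $\epsilon_i$ are independent and uniform on $\{-1,0,1\}$.

Let $\mathcal G$ be the event that, in every paired block, the empirical second moment of the vectors $(1,\epsilon_i)$ is at least $I/2$. The population second moment is $\mathrm{diag}(1,2/3)$, and $n\ge CK\log(2K)$. Hoeffding's inequality therefore gives $\Pr(\mathcal G)\ge7/8$.

On $\mathcal G$ we have $H\succeq r^2I/(8K)=\mu I/K$ and $m_i^\top H^{-1}m_i\le8K$. The average of the $\epsilon_i$ in each paired block is also at most $1/2$ in absolute value. Thus (TC) and (BC) hold on $\mathcal G$.

**Two families of factors.** Each family is indexed by independent uniform signs $\sigma$. It also depends on a number $t\le t_0$, where $t_0$ is a small absolute constant.

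*Family I.* Match the nodes of each paired block into couples, and give each couple one sign $\sigma$. Let $f$ take the values $(\sigma,-\sigma)$ on that couple. On the block, set
$$a^1_\pm=(\mathbf 1\pm h/2+tf)/q,\qquad a^2_\pm=(\mathbf 1\pm h/2)/q.$$

*Family II.* Give each paired block one sign $\sigma$, and set
$$a^1_\pm=(\mathbf 1\pm e^{t\sigma}h/2)/q,\qquad a^2_\pm=(\mathbf 1\pm e^{-t\sigma}h/2)/q.$$

In both families, all loads and $\sigma_K(A_s)^2$ are within absolute constant factors of $K/p$. So (RC) holds, and the loss is comparable to its unweighted version. Within the block of an event, all edge probabilities are of order $d/q^2$ and at most $1/2$.

**Reduction to testing.** We first remove the permutation from the loss. At $t=0$, the sine of the angle between two influence columns is at least $4/5$. For small $t_0$, each true column is within $1/10$ of its value at $t=0$ in this metric.

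Given an estimate, assign to topic $k$ the output column within $3/10$ of the $k$-th column at $t=0$, if there is exactly one. Otherwise assign an arbitrary column. Call a topic *bad* if the optimal permutation matches it to an influence column at distance more than $1/5$ from the truth. There are at most $CK\,\mathrm{dist}^2$ bad topics. Each of them causes at most two disagreements between our assignment and the optimal permutation. So our assignment has average squared error at most $C\,\mathrm{dist}^2$.

Now decode the signs in each paired block by choosing the member of the family whose column $a_+^1$ is closest to the assigned column. Suppose $g,g'\in[-1,1]^q$ are orthogonal to $\mathbf 1$. For every $x\in\mathbb R$,
$$\|(\mathbf 1+g)-x(\mathbf 1+g')\|^2=q(1-x)^2+\|g-xg'\|^2\ge\tfrac12\|g-g'\|^2.$$
Hence $\sin^2\angle(\mathbf 1+g',\mathbf 1+g)\ge\|g-g'\|^2/(4q)$. By the triangle inequality, in either family,
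$$\mathrm{dist}^2\ge ct^2\times(\text{fraction of signs decoded incorrectly}).$$

Suppose that flipping any one sign changes the law of the observations by Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, each sign is then decoded incorrectly with probability at least $1/4$. Restricting to $\mathcal G$ reduces the expected fraction of errors by at most $1/8$. The worst-case risk over $\mathcal P$ is therefore at least $ct^2$. It remains to determine how large $t$ may be.

**Known topics.** For Bernoulli means $x,y\le1/2$, the divergence is at most $2(x-y)^2/y$.

In Family I, flipping a sign changes $2q$ edge probabilities by $O(td/q^2)$ in each of at most $4n/K$ events. The divergence is at most $Ct^2nd/p$. So we may take $t^2=c\min(1,p/(nd))$.

In Family II, an event in a paired block has edge probabilities
$$
\frac d{q^2}\Big(1+\frac{h_jh_\ell}4+\frac{r\epsilon_i}2\big(e^{t\sigma}h_j+e^{-t\sigma}h_\ell\big)\Big). \tag{16}
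$$
Flipping $\sigma$ changes each of them by $O(rtd/q^2)$. The divergence is at most $Ct^2\mu nd/K$. So we may take $t^2=c\min(1,K/(\mu nd))$.

Both bounds hold when the $\epsilon_i$ are revealed. This proves the lower bound $c\min(1,R_0)$, with or without topic labels.

**Unknown topics.** If $\mu d>1$, then $R\le2R_0$ and we are done. Assume $\mu d\le1$, and use Family II with the $\epsilon_i$ hidden.

Write (16) as $x_e+\epsilon_iy_e^\sigma$, where $e=(j,\ell)$. The term $x_e$ does not depend on $\sigma$. Let $P_0$ be the product Bernoulli law with means $x_e$, and put
$$\chi_e=\frac{X_e-x_e}{\sqrt{x_e(1-x_e)}},\qquad z_e^\sigma=\frac{y_e^\sigma}{\sqrt{x_e(1-x_e)}}.$$
Then $\|z^\sigma\|^2\le C\mu d$ and $\|z^+-z^-\|^2\le C\mu dt^2$. The density of one event with respect to $P_0$ is
$$
\varphi_\sigma=\frac13\sum_{\epsilon\in\{-1,0,1\}}\prod_e(1+\epsilon z_e^\sigma\chi_e)
=\frac13+\frac23\sum_{|S|\text{ even}}\ \prod_{e\in S}z_e^\sigma\chi_e .
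$$
The first expression shows that $\varphi_\sigma\ge1/3$. The second shows that the terms of degree one cancel.

The products $\prod_{e\in S}\chi_e$ are orthonormal under $P_0$. The chi-squared divergence between the laws for the two signs is therefore at most
$$
3\,\mathbb E_0(\varphi_+-\varphi_-)^2\le\frac43\sum_{l\ge2}\frac{\|(z^+)^{\otimes l}-(z^-)^{\otimes l}\|^2}{l!}
\le\frac43\|z^+-z^-\|^2\sum_{l\ge2}\frac{l^2(C\mu d)^{l-1}}{l!}\le C\mu^2d^2t^2 .
$$
The events are independent, and the Kullback–Leibler divergence is at most the chi-squared divergence. So flipping one sign costs at most $Ct^2\mu^2nd^2/K$. We may take $t^2=c\min(1,K/(\mu^2nd^2))$, which gives the remaining term of $R$. ∎

### A.8 Proof of Proposition 8

Constants in this proof are absolute. Let $\Theta_1,\Theta_2$ be the two rank-one matrices of a minimizer, ordered so that $\|\Theta_2\|_F\le\|\Theta_1\|_F$. Put $\Theta(m)=m\Theta_1+(1-m)\Theta_2$. The minimizer maximizes the gain
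$$
\Phi=\frac1n\sum_i\max_{0\le m\le1}\Big(2\langle X_i,\Theta(m)\rangle-\|\Theta(m)\|_F^2\Big).
$$

Let $\bar x_{j\ell}=dp^{-2}(1+h_jh_\ell/4)$, and take $d$ small. By the strong law of large numbers, the following hold for all large $n$:

- At least half of the events are empty.
- The average network $\bar X$ satisfies $|\bar X_{j\ell}-\bar x_{j\ell}|\le d^2/p^2$ for all $j,\ell$.
- The matrix $M=\frac1n\sum_i\mathrm{vec}(X_i)\mathrm{vec}(X_i)^\top$ is within $Cd^2/p^2$ of $\mathrm{diag}(\mathrm{vec}\,\bar x)$ in operator norm.

The feasible pair $(e_1e_1^\top,0)$ has gain $\bar X_{11}$. Hence $\Phi\ge dp^{-2}(5/4-d)>0$.

By nonnegativity,
$$\|\Theta(m)\|_F^2\ge m^2\|\Theta_1\|_F^2+(1-m)^2\|\Theta_2\|_F^2\ge\tfrac12\|\Theta_2\|_F^2.$$
So each empty event has gain at most $-\|\Theta_2\|_F^2/2$. The gain of any other event is at most the squared norm of its projection onto the span of $\Theta_1$ and $\Theta_2$. These events contribute at most $2\|M\|$ to $\Phi$. Since $\Phi>0$, we obtain
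$$\|\Theta_2\|_F^2\le8\|M\|\le Cd/p^2.$$

Let $\bar\Theta=\Theta_1/\|\Theta_1\|_F$, and let $\nu$ be the sum of $\bar\Theta_{j\ell}^2$ over the entries with $h_j\ne h_\ell$. The gain of event $i$ is at most $\langle X_i,\bar\Theta\rangle^2+2\langle X_i,\Theta_2\rangle$. Averaging over the events gives
$$
\Phi\le\mathrm{vec}(\bar\Theta)^\top M\,\mathrm{vec}(\bar\Theta)+2\|\bar X\|_F\|\Theta_2\|_F\le\frac d{p^2}\Big(\frac54-\frac\nu2+C\sqrt d\Big).
$$
Comparing with the lower bound on $\Phi$ shows that $\nu\le C\sqrt d$.

For either true topic, normalized in Frobenius norm, the corresponding sum is $0.18$. So for small $d_0$, the direction of $\Theta_1$ is bounded away from both true topics, and $\mathrm{dist}^2\ge c$. ∎
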